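# Averaging With One Coordinate per Link: Full Throughput With Subquadratic Delay on Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider $n$ nodes whose network changes arbitrarily in every round, subject to being connected, and whose links carry one coordinate per round in each direction. Coordinate-wise gossip needs order $dn^2$ rounds in the worst case to average vectors of dimension $d$, however the coordinates are sampled. We give a randomized protocol that computes the exact average in $\tilde O(d+n^{29/15})$ rounds on every graph sequence chosen independently of its coins. The costs of dimension and topology therefore add, and the topology term is subquadratic. The protocol uses no network coding. Nodes send copies of coordinates and decide only later which copies count. Centralized first-order methods can then be run on such networks at this cost per iteration.**

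## I. Introduction

In social sampling [1], an agent sends its neighbors a random sample of its state in place of the whole state. Ghassemi and Sarwate [2] brought this idea to the consensus-based optimization framework of Nedić and Ozdaglar [3] by letting nodes exchange single coordinates of their iterates. The messages become $d$ times shorter, but the network term in the convergence bound becomes $d$ times larger. On arbitrary connected graph sequences, gossip with full vectors takes order $n^2$ rounds [4], [5], so coordinate-wise gossip takes order $dn^2$. We ask whether limited communication must be this expensive.

On a fixed graph it need not be. Pipelining on a spanning tree takes $O(d+n)$ rounds, and Tyurin [6] treats fixed networks with general bandwidths. A main reason to use consensus methods, however, is that they survive changes of topology, and spanning trees do not. Compressed gossip [7] retains a product of the compression factor and a mixing time. Optimal gossip-based methods for time-varying graphs [8] send full vectors, and faster consensus has been obtained when the graph changes slowly [9].

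A related literature studies the dissemination of $k$ tokens in dynamic networks. Flooding takes $O(nk)$ rounds [10], which is nearly optimal for forwarding against a strongly adaptive adversary [11]. Against an oblivious adversary, Augustine et al. [12] obtain $\tilde O((n+k)\sqrt n)$ with a centralized scheduler. Network coding achieves $O(n+k)$ with long messages [13], but disseminating all inputs of a vector sum means $k=nd$. We know of no published bound for vector summation with short messages that is $\tilde O(d)$ plus a polynomial in $n$.

We prove the bound $\tilde O(d+n^{29/15})$ in Theorem 4. It is optimal up to logarithms when $d\ge n^{29/15}$, and it is $o(n^2)$ whenever $d\le n^{2-\Omega(1)}$.

The main difficulty is to get below $n^2$ while keeping the term $\tilde O(d)$. Backpressure routing [14], [15] has constant throughput, but on a path it first fills $n$ buffers to height of order $n$. Our remedy is to *defer ownership*. When a copy of a token travels, its origin keeps the token, and the network later decides which of the two is valid. Past contacts thus remain usable after their links have disappeared. We use them to cancel the imbalances that would otherwise require large buffers.

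Several ingredients have earlier sources. The offer-and-accept step extends the load-balancing rule in [4], and the height arguments follow [15]. Gathering tokens at random centers appears in [16]. Our prices combine the hyperbolic cosine potential [17] with a second-order inequality from online learning [18]. Bounding the gradient of a diffusion by its entropy increments is a known device; see [19].

## II. Preliminaries

### A. Notation

The nodes are $V=\{1,\dots,n\}$ with $n\ge2$. We write $e_v$ for a coordinate vector and $\mathbf 1_A$ for an indicator vector. Given a failure probability $\beta\in(0,1/2)$, put $L=\lceil C\log(nd/\beta)\rceil$ for a large absolute constant $C$. The notation $\tilde O$ hides fixed powers of $L$.

An event holds *with high probability* (w.h.p.) if it fails with probability at most $\mathrm{poly}(n,d,L)e^{-L}$. We use polynomially many such events, so they hold together with probability at least $1-\beta$.

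### B. Optimization

Node $v$ knows a convex function $f^v$ on $\mathbb R^d$, and the objective is $f=\frac1n\sum_v f^v$. We call $f$ $\lambda$-strongly convex if $f-\frac\lambda2\|\cdot\|^2$ is convex. It has condition number $\kappa$ if, in addition, its gradient is $\kappa\lambda$-Lipschitz.

### C. Network Model

Round $t$ uses a connected undirected graph $G_t$ on $V$. The sequence is arbitrary and unknown, but independent of the protocol's coins. Nodes know $n$, $d$, their own labels and their current links.

In a round, neighbors first exchange a constant number of $O(L)$-bit control words. Each link then carries at most one *token* in each direction. A token is one coordinate value with an $O(L)$-bit label, and it travels at most one link per round. Input values are only copied and added.

A *blank* is a token without content. A *sample* of a list is a copy of a uniformly random entry. For a list of length $k$, any $kL$ independent samples include every entry w.h.p. Our routing never depends on the entries drawn, so this also applies to the samples that reach a given node.

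## III. Problem Setups and Algorithms

In the *summation problem*, node $v$ starts with $x_v\in\mathbb R^d$, and every node must output $\sum_vx_v$. We first describe a basic protocol, which is efficient for small $d$. The main protocol uses it for control computations.

### A. Balancing and Landmarks

Suppose that nodes have real *heights* $q_u$, and that some directed links $u\to v$ with $q_u>q_v$ are declared eligible. A *balancing step with fan $F$* has three parts.

1. Each node makes offers on the $F$ eligible outgoing links with the lowest heads, or on all of them if there are fewer.
2. Each node accepts the $F$ offers with the highest tails, or all of them if there are fewer.
3. One unit moves along each accepted link.

Put $\omega(u)=\min(\deg u,F)$ and give the link $uv$ the *length* $\omega(u)+\omega(v)$. Call $u\to v$ *steep* if $q_u-q_v$ is at least twice its length.

Each node draws $\xi_v$ uniformly from $[0,1]$. For a power of two $s<n$, the *landmarks* are $S(s)=\{1\}\cup\{v:\xi_v\le1/s\}$. For $s\ge n$ put $S(s)=\{1\}$. Then $S(1)=V$, and $|S(s)|=O(n/s+L)$ w.h.p.

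### B. The Basic Protocol

For a power of two $s<n$, set
$$m=2sL,\qquad F=\lceil n/m\rceil,\qquad R=576sL,\qquad H=100L(m+F).\tag{1}$$
Call the nodes of $S(2s)$ *drains*. Every other node has rate $r_u=s/R$ if $u\in S(s)$, and $r_u=1/R$ otherwise. Heights start at zero. In each round we perform a balancing step on the steep links, add $r_u$ to each non-drain, and reset the drains to zero. Two routines use this height process.

**Collect$(s)$** moves partial sums from $S(s)$ to $S(2s)$. A non-drain stores $\lfloor q_u\rfloor$ tokens. Each unit it sends carries one of them, chosen uniformly without replacement. It creates a token whenever adding $r_u$ raises $\lfloor q_u\rfloor$. The first $d$ tokens created at a node of $S(s)$ are the coordinates of its partial sum, and all other created tokens are blanks. Drains add what they receive to their partial sums.

**Spread$(s)$** passes a vector known to $S(2s)$ on to $S(s)$. A non-drain stores $H-\lfloor q_u\rfloor$ tokens, initially blanks. When a unit moves from $u$ to $v$, a token moves from $v$ to $u$. Drains supply fresh samples of the vector. Whenever adding $r_u$ raises $\lfloor q_u\rfloor$, node $u$ removes a uniformly random stored token and records it.

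A third routine starts a broadcast.

**Front$(a)$** passes a vector from node $a$ to $S(s)$, where $s$ is the largest power of two not exceeding $\min(n,\sqrt d)$. Node $a$ is *informed*, and a landmark becomes informed after receiving $dL$ samples. Informed nodes have height $H'=24sL$ and send fresh samples. Uninformed landmarks have height zero and keep what they receive. The height of any other node is the number of samples it stores. Each round is a balancing step with fan 1 on the steep links, and each unit carries a sample.

A *broadcast* is Front followed by Spread$(s/2),\dots,$ Spread$(1)$. **Basic-Sum** uses Collect to move all partial sums to $S(s^*)$, where $s^*$ is the least power of two that is at least $\min(n,n^{2/3}d^{1/6})$. These landmarks then broadcast their partial sums one at a time.

### C. Transfer With Deferred Ownership

Add to the network a set $A$ of *sources* and a set $B$ of *sinks*. These *terminals* are virtual leaves, each simulated by a host in $V$. A node hosts at most one of each. The link of a terminal may be present in only some rounds. We call the nodes of $V$ *relays*.

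The routine Transfer has a parameter $1\le F\le n$. Set
$$K=24L^2,\quad \gamma=\lceil n^{1/15}\rceil,\quad \sqrt W=\lceil288LKn^{13/15}\rceil,\quad T_0=\gamma^3W,$$
$$\ell=2F\sqrt W,\qquad c=3FL\sqrt W,\qquad \sigma=c/L.\tag{2}$$
It runs for $\gamma^2$ *frames*. A frame has $\gamma$ *epochs*, and an epoch has $W$ *working rounds*. Control computations take place between epochs.

**The counter rule.** We use one pricing rule at two time scales. Suppose a process produces vectors $z_1,z_2,\dots$. Before step $t$ we know a base price vector $b_t$ and, for each *counter* $i$, a vector $a_{i,t}$. Let $X_i$ and $Y_i$ be the sum and the sum of squares of $\langle z_\tau,a_{i,\tau}\rangle$ over the steps completed so far. The price for step $t$ is
$$p_t=b_t+\sum_ie^{-Y_i}\sinh(X_i)\,a_{i,t}.\tag{3}$$

**One epoch.** An epoch starts with a vector $\phi$ that equals 1 on $A$ and 0 on $B$. Each working round is a balancing step with fan $F$ in which all downhill links are eligible. The heights are given by (3), with base price $\phi$, with $z$ the vector of net units received in a round, and with one counter $a=e_v/\ell$ for each relay $v$. A relay can compute its own height. Let $\Delta$ be the vector of net units received since the epoch began.

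Each relay starts the epoch with $c$ new *forward carriers* and $c$ new *backward carriers*. When a unit moves from $u$ to $v$, a forward carrier goes from $u$ to $v$ and a backward carrier goes from $v$ to $u$. A terminal creates a carrier whenever it must send one, and it keeps those it receives.

A carrier bears its origin, its type, an independent uniform *mark* in $[0,1]$, and a copy of one token owned by its origin. We say that the origin *loads* this token. No token is loaded twice in a frame. Sources load new tokens supplied by their hosts, and sinks load blanks. Each relay owns $4\gamma c$ blanks when Transfer begins.

For epoch $t$ of a frame, let $\Delta_t$ be the final value of $\Delta$. Let $N_t(u,v)$ count the carriers with origin $u$ that end the epoch at $v$. Define a stochastic matrix by
$$P_t(u,v)=\tfrac12\mathbf 1[u=v]+\frac{N_t(u,v)}{4c}\quad(u\in V),\qquad P_t(u,u)=1\quad(u\in A\cup B).\tag{4}$$

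**Prices across epochs.** Within a frame, put $g_t=\Delta_t/K$ and
$$h_t^{s,v}=P_{t-1}\cdots P_{s+1}e_v\qquad(0\le s<t,\ v\in V),$$
where an empty product is the identity. The price $\phi_t$ of epoch $t$ is given by (3), applied over the whole run, with $z_t=g_t$ and $b_t=P_{t-1}\cdots P_1\mathbf 1_A$. There are two kinds of counters.

- For each frame, each $1\le s<\gamma$ and each $v\in V$, a counter has $a=h_t^{s,v}/\sigma$ in the epochs $t>s$ of that frame, and $a=0$ otherwise.
- For each $v\in V$, one counter has $a=h_t^{0,v}/(\gamma\sigma)$ in every epoch of every frame.

All the vectors $h_t^{s,v}$ vanish on terminals, so $\phi_t$ is 1 on $A$ and 0 on $B$.

**Settlement.** At the end of a frame, put $U_s(v)=\sum_{t=s+1}^\gamma\langle g_t,h_t^{s,v}\rangle$ for relays, and $U_s=0$ on terminals. A carrier of epoch $s$ with origin $u$ is *valid* if its mark is at most
$$\frac12+\frac{\mathbf 1[\text{forward}]}K+\frac{U_s(u)}{4c}.\tag{5}$$
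If it is valid, its holder becomes the owner of the token and the origin deletes the token. Otherwise the copy is deleted. Both nodes can evaluate this test, so every token always has exactly one owner.

**Algorithm 1** Transfer$(A,B,F)$

```
give every relay 4γc blanks
for each of γ² frames do
  for t = 1, ..., γ do
    compute the price φ_t at all nodes, using Basic-Sum
    run W working rounds, moving forward and backward carriers
    update the counters at all nodes, using Basic-Sum
  end for
  settle all carriers of the frame by (5)
end for
```

### D. Summation With Proportional Sampling

Put $\Lambda=16K$, and let $D$ be the least multiple of $T_0$ with $D\ge64L^2\Lambda d$. To run Transfer for $D$ working rounds means to call it $D/T_0$ times. Let $k_v\le d$ be the number of tokens in the partial sum at $v$, and let $k=\sum_vk_v$. All counts and node sets needed for control are published by Basic-Sum in dimension at most $n$.

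**Algorithm 2** Summation

```
Stage 1. while k ≥ 8LD do
  set p_v = k_v/(2D) if k_v ≥ 12L, else p_v = 0; set ρ = Σ p_v
  every node hosts a source; node v hosts a sink with probability p_v
  in each working round, v's source link is present with probability p_v
  run Transfer with F = ⌈ρ/(8L)⌉ for D working rounds;
    sources load distinct tokens of their hosts' partial sums
  every node adds up, by index, the tokens it now owns
end while

Stage 2. while node 1 lacks some nonempty partial sum do
  let k' be the total number of tokens in the missing partial sums
  their holders host sources that load samples; node 1 hosts the sink
  one source link is present per working round, on a cycle of
    length k' in which v has k_v turns
  run Transfer with F = 1 for D' = 16L²ΛD working rounds
end while; node 1 adds the partial sums

Stage 3. for each power of two s < n, in decreasing order, do
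  while the set X of nodes in S(s) that lack the sum is nonempty do
    S(2s) hosts sources that load samples of the sum; X hosts the sinks
    run Transfer with F = ⌈|X|/(28L)⌉ for D working rounds
  end while
end for
```

Terminal links are always present unless stated otherwise.

## IV. Convergence Analysis

We first show that no sampling rule removes the product $dn^2$ from coordinate-wise averaging. We then analyze the basic protocol, Transfer, and Algorithm 2.

### A. Coordinate-wise Averaging

The next statement is a vector form of the familiar quadratic lower bound on a path; compare [20].

**Theorem 1.** *On the fixed path, let each coordinate $j$ be updated by $x^j\leftarrow Q^j(t)x^j$. Suppose the matrices are graph conformant, symmetric and stochastic, with diagonal at least $1/2$, and that each link is used by at most $b$ coordinates per round. They may be chosen with full knowledge of the state. For some input, halving the distance to the average takes at least $dn(n+1)/(48b)$ rounds.*

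*Proof:* Start every coordinate at $z_u=u-(n+1)/2$, so that $\|z\|^2=n(n^2-1)/12$. Consider one update, with link weights $w_e$ and differences $\delta_e$ across the links. Since $0\preceq Q\preceq I$,
$$\|x\|^2-\|Qx\|^2\ge\sum_ew_e\delta_e^2,\qquad \langle z,x-Qx\rangle\le\sum_ew_e|\delta_e|.$$
Sum over the coordinates and over $T$ rounds. The first inequality gives $\sum w_e\delta_e^2\le d\|z\|^2$. If the distance has halved, the second gives $\sum w_e|\delta_e|\ge d\|z\|^2/2$. As $\sum w_e\le b(n-1)T$, the Cauchy–Schwarz inequality yields $T\ge d\|z\|^2/(4b(n-1))$. ■

### B. Analysis of the Basic Protocol

**Theorem 2.** *Basic-Sum solves the summation problem w.h.p. in $\tilde O(d+n^{4/3}d^{1/3})$ rounds.*

We need three lemmas. Say that $u\to v$ *crosses* level $y$ if $q_v\le y<q_u$.

**Lemma 1.** *If $\nu(y)$ eligible links and $\alpha(y)$ accepted links cross level $y$, then $\alpha(y)\ge\min(F,\nu(y))$.*

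*Proof:* If an eligible crossing link gets no offer, its tail made $F$ offers to nodes that are no higher than its head, and all of these cross $y$. So at least $\min(F,\nu(y))$ offers cross $y$. If one of them is rejected, its head accepted $F$ offers from nodes that are no lower than its tail, and all of these cross $y$. ■

We also use the following *interval property*. Cut the preorder of a tree into consecutive blocks. Then each tree edge lies on paths between nodes of the same block for at most two blocks. Indeed, the subtree below the edge is an interval of the preorder, and an interval has two ends.

**Lemma 2.** *For integers $m,F\ge1$, a connected graph on $V$ has a partition into blocks of size at least $\min(m,n)$ and less than $2m$, with a path of length at most $24(m+F)$ between any two nodes of a block. Each link is used by the paths of at most two blocks.*

*Proof:* Fix a node, and take the smallest hop radius $r$ at which its ball has at least $\min(m,n)$ nodes. Let $u_0,\dots,u_i$, with $i\le r$, be a path from it with the fewest hops. The neighbors of $u_0,\dots,u_{i-2}$ lie in the ball of radius $r-1$, and each is adjacent to at most three nodes of the path. These degrees therefore sum to at most $3m$. Hence the path has length at most $2(3m+2F)\le r_0:=6(m+F)$.

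Now measure distance by length. Choose a maximal set of centers at pairwise distance greater than $2r_0$, and take a shortest-path forest rooted at them. Each tree has radius at most $2r_0$. It contains the $r_0$-ball of its center, so it has at least $\min(m,n)$ nodes. Cut each preorder into blocks of the required sizes and use the tree paths. ■

Apply Lemma 2 to every $G_t$ with the parameters (1). The blocks do not depend on the landmarks. By Chernoff's bound, w.h.p. for all scales and all rounds of the execution,
$$\text{each block contains a node of }S(2s)\text{ and at most }14L\text{ nodes of }S(s).\tag{6}$$
When $m>n$ there is one block, and it contains node 1.

**Lemma 3.** *Under (6), the heights in Collect and Spread stay below $H$.*

*Proof:* Put $\theta=1/(100(m+F))$, $E_u=e^{\theta q_u}$ and $\Phi=\sum_uE_u$. For one round, define
$$\Gamma=\sum_{u\to v\text{ accepted}}(E_u-E_v)=\int\theta e^{\theta y}\alpha(y)\,dy.$$
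Let $q'$ be the heights after balancing, so that $|q'_u-q_u|\le\omega(u)\le F$. An accepted link is steep, and hence
$$e^{\theta q'_u}-e^{\theta q'_v}\ge e^{-\theta F}\big(E_u-e^{\theta(q_u+q_v)/2}\big)\ge\tfrac14(E_u-E_v).$$
By convexity, balancing changes $\Phi$ by at most $\theta\sum_ue^{\theta q_u'}(q_u'-q_u)\le-\theta\Gamma/4$. Adding the rates raises $\Phi$ by at most $2\theta\sum_ur_uE_u$.

Join each non-drain $u$ to a drain in its block. Let $I_u$ be the set of levels crossed by steep links on this path, directed toward the drain. The remaining levels in $[0,q_u)$ are crossed by links that are not steep, so they have measure at most $48(m+F)\le1/(2\theta)$. Therefore
$$E_u-1\le\int_{I_u}\theta e^{\theta y}dy+\tfrac12E_u.$$

By (6), the rates in a block sum to at most $18sL/R=1/32$. There are at most $F$ blocks, and a link serves at most two. With Lemma 1, this gives
$$\sum_{u:\,y\in I_u}r_u\le\frac{\min(F,2\nu(y))}{32}\le\frac{\alpha(y)}{16}.$$
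It follows that $\sum_ur_uE_u\le2\sum_ur_u+\Gamma/8$.

The terms in $\Gamma$ cancel, and resetting the drains does not raise $\Phi$. Thus $\Phi$ grows by at most $4\theta\sum_ur_u\le n$ per round. After $t$ rounds, $q_u\le\theta^{-1}\log(n(t+1))<H$. ■

*Proof of Theorem 2:* Condition on the landmarks, so that the heights are deterministic.

In Collect, all coordinates have been created after $O(dL)$ rounds. From then on, consider the largest expected fraction of non-blanks in a nonempty buffer. Moving uniformly chosen tokens cannot increase it. At every multiple of $R$, each non-drain creates a blank, which multiplies it by at most $1-1/H$. After $HL$ such times, w.h.p. all coordinates have reached drains. Since $HLR=\tilde O(s^2+n)$, Collect$(s)$ takes $\tilde O(d+s^2+n)$ rounds.

In Spread, a non-drain $v$ that receives units has $q_v\le H-2\omega(v)$, so it has enough tokens to send. At every multiple of $R$, each blank is removed with probability at least $1/H$. After $HLR$ rounds, w.h.p. none remain. In another $O(dL^2)$ rounds, every non-drain in $S(s)$ records $dL$ samples. The time is again $\tilde O(d+s^2+n)$.

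In Front, w.h.p. every node is within $sL$ hops of a landmark in every round. Assign each node to a nearest member of $S(s)\cup\{a\}$. While some landmark is uninformed, some link joins a node assigned to an informed member with a node assigned to an uninformed one. This gives a path of at most $3sL$ links from height $H'$ to height 0. Links that are not steep drop by less than 4, so steep links cross levels of total measure at least $H'/2$. By Lemma 1, the accepted drops sum to at least $H'/2$.

Let $\Psi$ be $H'$ times the number of samples created, minus $\frac12\sum q_u^2$ over the nodes outside $S(s)\cup\{a\}$. These heights change by at most 1 per round. So $\Psi$ grows by at least
$$\sum_{u\to v\text{ accepted}}(q_u-q_v-2)\ge H'/4$$
per round, and at least $t/4$ samples are created in $t$ such rounds. The network can hold at most $nH'+|S(s)|dL$ samples. Thus Front, and with it a whole broadcast, takes $\tilde O(d+n\sqrt d)$ rounds.

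The members of $S(s^*)$ are selected in turn by flooding the least remaining label for $n$ rounds. The total time is
$$\tilde O\big(d+(s^*)^2+n+(1+n/s^*)(d+n\sqrt d)\big)=\tilde O(d+n^{4/3}d^{1/3}).\qquad■$$

### C. Analysis of Transfer

**Theorem 3.** *Suppose that in every working round, every cut separating $A$ from $B$ has at least $F$ links. Then w.h.p. Transfer takes $\tilde O(T_0)=\tilde O(n^{29/15})$ rounds, and the sinks end up owning at least $FT_0/\Lambda$ tokens loaded by sources. A terminal loads at most one token, and receives at most one, for each working round in which its link is present.*

The proof uses two lemmas. The first describes the counter rule.

**Lemma 4.** *Suppose there are $J$ counters, and $Y_i\le1/4$ for all $i$ after $\tau$ steps. Then at that time*
$$\sum_{t\le\tau}\langle z_t,b_t\rangle+\frac12\sum_i\cosh X_i\le J+\sum_{t\le\tau}\langle z_t,p_t\rangle.$$

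*Proof:* For $|x|\le1/2$ we have $e^{x-x^2}\le1+x$. Applying this to $x$ and $-x$ gives
$$e^{-x^2}\cosh(X+x)\le\cosh X+x\sinh X.$$
So step $t$ changes $\sum_ie^{-Y_i}\cosh X_i$ by at most $\langle z_t,p_t-b_t\rangle$. This sum starts at $J$, and $e^{-Y_i}\ge1/2$. ■

The second lemma is the source of the gain. A single epoch can change the count at a relay by order $c$. After smoothing by the earlier matrices, the squared changes over a whole frame add up to only $O(c^2L)$.

**Lemma 5.** *Suppose that no relay runs out of carriers in epochs $1,\dots,\tau$ of a frame. Then for every $0\le s<\tau$ and $v_0\in V$,*
$$\sum_{t=s+1}^\tau\langle\Delta_t,h_t^{s,v_0}\rangle^2\le144c^2L.$$

*Proof:* Carriers are always exchanged one for one. So the row and the column of $N_t$ belonging to a relay both sum to $2c$.

Write $h_t=h_t^{s,v_0}$. It is nonnegative, vanishes on terminals, and satisfies $h_{t+1}=P_th_t$. Let $j_t(v)$ count the carriers from terminals that end at relay $v$. By (4),
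$$\sum_vh_{t+1}(v)=\sum_vh_t(v)-\frac1{4c}\sum_vj_t(v)h_t(v).$$
The initial mass is 1. Hence
$$\sum_vh_t(v)\le1,\qquad\sum_t\sum_vj_t(v)h_t(v)\le4c.\tag{7}$$

With the convention $0/0=0$, define
$$\mathcal E_t=\sum_{u,v}N_t(u,v)\frac{(h_t(u)-h_t(v))^2}{h_t(u)+h_t(v)}.$$
Forward carriers follow the units. Thus $\langle\Delta_t,h_t\rangle$ is the sum of $h_t(\text{holder})-h_t(\text{origin})$ over the forward carriers. By Cauchy–Schwarz and (7),
$$\langle\Delta_t,h_t\rangle^2\le\mathcal E_t\sum_{u,v}N_t(u,v)\big(h_t(u)+h_t(v)\big)\le4c\,\mathcal E_t.\tag{8}$$

Let $\mathcal E_t'$ be the part of $\mathcal E_t$ in which $u$ is a relay. The rest equals $\sum_vj_t(v)h_t(v)$, and so sums to at most $4c$ over all $t$.

Put $\eta(x)=x\log(1/x)$. This function is concave and satisfies
$$\eta\Big(\frac{x+y}2\Big)\ge\frac{\eta(x)+\eta(y)}2+\frac{(x-y)^2}{4(x+y)},\qquad\eta(x)\le Lx+e^{-L}.\tag{9}$$
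The first inequality follows from $(1+z)\log(1+z)+(1-z)\log(1-z)\ge z^2$ with $z=(x-y)/(x+y)$.

For a relay $u$, the value $h_{t+1}(u)$ is the average of $(h_t(u)+h_t(v))/2$ over the holders $v$ of its $2c$ carriers. Apply concavity and (9), and sum over $u$:
$$\sum_v\eta(h_{t+1}(v))\ge\sum_v\eta(h_t(v))-\frac1{4c}\sum_vj_t(v)\eta(h_t(v))+\frac{\mathcal E_t'}{8c}.$$
The initial entropy is zero. By (7) and (9), the final entropy is at most $L+1$. The subtracted terms also total at most $L+1$, because $\gamma ne^{-L}\le1$. Consequently
$$\sum_t\mathcal E_t\le16c(L+1)+4c\le36cL,$$
and (8) completes the proof. ■

*Proof of Theorem 3:* We bound the counters, then count tokens, and finally count rounds.

*One epoch.* Sources have height 1 and sinks have height 0. By the cut assumption and Lemma 1, at least $F$ accepted links cross each level in $[0,1)$. Thus $\langle z,q\rangle\le-F$ in every working round. Also $|z(v)|\le F$, so each counter of the epoch has $Y\le WF^2/\ell^2=1/4$. After $\tau$ working rounds, Lemma 4 gives
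$$\langle\Delta,\phi\rangle+\frac12\sum_{v\in V}\cosh(\Delta(v)/\ell)\le n-F\tau.\tag{10}$$
Since $W\ge2n$, it follows that
$$\langle g_t,\phi_t\rangle\le-FW/(2K).\tag{11}$$

We always have $\|\Delta\|_1\le3nFW$. Put $Z=10nFT_0$ and suppose that $\|\phi\|_\infty\le Z$. Then (10) bounds $\cosh(\Delta(v)/\ell)$ by a fixed polynomial in $n$ and $L$, so $|\Delta(v)|\le\ell L\le c-F$. Relay $v$ holds $c+\Delta(v)$ forward and $c-\Delta(v)$ backward carriers. It therefore never runs out.

*All epochs.* We show by induction that $\|\phi_t\|_\infty\le Z$. Suppose this holds for the epochs completed so far. By Lemma 5, a counter of the first kind has
$$Y\le144c^2L/(K\sigma)^2\le1/4.$$
A counter of the second kind runs for $\gamma^2$ frames and is scaled down by $\gamma$, so it obeys the same bound. There are at most $\gamma^3n$ counters. After $\tau$ epochs in total, Lemma 4 and (11) give
$$\sum\langle g_t,b_t\rangle+\frac12\sum_i\cosh X_i\le\gamma^3n-\frac{\tau FW}{2K}.\tag{12}$$
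Since $0\le b_t\le1$, we get $\sum_i\cosh X_i\le8nFT_0$. All entries of the vectors $a_{i,t}$ lie in $[0,1]$. By (3), the next price has norm at most $1+8nFT_0\le Z$, which closes the induction.

In particular, $|X_i|\le L$ throughout. For counters of the first kind this says $|U_s(v)|\le c$. So the threshold (5) lies in $[0,1]$, and it is the probability that the carrier is valid.

*Expected ownership.* The routes of the carriers do not depend on their marks. Condition on the routes, and consider the expected change in the numbers of owned tokens over a frame. We treat $g_t$ and $U_s$ as row vectors. The three terms of (5) contribute as follows.

- The term $1/2$ contributes zero, because every relay and terminal holds as many carriers as it originated.
- The term $1/K$ contributes $\sum_tg_t$.
- By (4), the last term contributes $\sum_sU_s(P_s-I)$.

On relays, $U_s$ agrees with $\sum_{t>s}g_tP_{t-1}\cdots P_{s+1}$. The terminal rows of $P_s-I$ are zero. The total therefore telescopes:
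$$\sum_tg_t+\sum_sU_s(P_s-I)=\sum_tg_tP_{t-1}\cdots P_1.\tag{13}$$
At a relay $v$, the sum of (13) over the completed frames is $\gamma\sigma$ times the value $X$ of its counter of the second kind. It is thus at most $\gamma c$ in absolute value. Summed over the sources and over all frames, (13) equals $\sum\langle g_t,b_t\rangle$. By (12) and $W\ge4nK$, this is at most $-FT_0/(4K)$.

*Actual ownership.* The marks are independent, so Hoeffding's inequality applies. At most $4c\gamma^3$ carriers affect a given relay, and $c\ge2\gamma L$. Hence w.h.p. its count is within $\gamma c$ of its mean after every frame. It therefore owns between $2\gamma c$ and $6\gamma c$ tokens, which is enough to load all its carriers in the next frame.

At most $2nT_0$ carriers affect the sources, and $T_0\ge64K^2nL$. Hence w.h.p. their total count is within $T_0/(8K)$ of its mean, and their net loss is at least $FT_0/(8K)$. By (2), the relays finally own at most
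$$6\gamma cn=18\gamma nFL\sqrt W\le FT_0/(16K)$$
tokens. So at least $FT_0/(16K)=FT_0/\Lambda$ tokens from the sources are owned by sinks. The last assertion of the theorem holds because a terminal has only one link.

*Time.* Column $v$ of $N_s$ is known to $v$, or to its host. For a vector $y$ known to all nodes, both $yP_s$ and $P_sy$ are therefore sums of locally known vectors of dimension at most $3n$. By Theorem 2, each such product becomes known to all nodes in $\tilde O(n^{5/3})$ rounds.

After epoch $t$, we publish $g_t$ and multiply it successively by $P_{t-1},\dots,P_1$. This gives all counter increments. The next price in the frame has the form $\sum_{s=0}^tP_t\cdots P_{s+1}y_s$ with known vectors $y_s$, so Horner's rule computes it with $t$ products. The control cost of an epoch is thus $\tilde O(\gamma n^{5/3})=\tilde O(n^{26/15})=\tilde O(W)$. ■

**Precision.** Prices, heights and thresholds are determined by the integer counts recorded so far. Their formulas involve polynomially many operations on polynomially bounded numbers. With $O(L)$ bits they can be evaluated to error $e^{-2L}$. Such errors add less than 1 to the right sides of (10) and (12), which the estimates above absorb. Marks can also be cut to $O(L)$ bits, and w.h.p. no test (5) changes its outcome.

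### D. Summation and Optimization

**Theorem 4.** *On every sequence of connected graphs, Algorithm 2 gives every node the exact sum in*
$$\tilde O\big(d+n^{29/15}\big)$$
*rounds, with probability at least $1-\beta$.*

*Proof:* Each loop iteration takes $\tilde O(D)=\tilde O(d+n^{29/15})$ rounds. We show that there are $\tilde O(1)$ iterations.

*Stage 1.* Every token has one owner, so the sum of the partial sums is preserved. Nodes with $k_v<12L$ hold at most $12Ln\le k/2$ tokens. Thus $\rho\ge k/(4D)\ge2L$. By Chernoff's bound, w.h.p. there are at most $4\rho$ sinks, and the source link of each $v$ is present at most $k_v$ times. So no source runs out of tokens.

For a given round, cut the preorder of a spanning tree of $G_t$ into consecutive blocks of $p$-weight in $[L,L+1)$, discarding the remainder. There are at least $\lfloor\rho/(L+1)\rfloor\ge\rho/(4L)$ blocks. W.h.p. each contains the host of a sink and the host of a present source. By the interval property, every cut separating sources from sinks has at least $\rho/(8L)$ links.

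By Theorem 3, at least $\rho D/(8L\Lambda)$ tokens reach sinks. After addition by index they form at most $4\rho d$ tokens. So $k$ falls by at least
$$\frac{\rho D}{16L\Lambda}\ge\frac k{64L\Lambda}.$$
Since $k\le nd$ initially, there are $O(L^2\Lambda)$ iterations.

*Stage 2.* Connectivity gives the cut condition with $F=1$, so node 1 receives at least $D'/\Lambda$ samples. Sources that deliver fewer than $k_vL$ samples account for at most $k'L\le D'/(2\Lambda)$ of them. Source $v$ loads at most $2k_vD'/k'$ samples. Hence the sources that deliver at least $k_vL$ samples hold at least $k'/(4\Lambda)$ of the missing tokens. W.h.p. node 1 learns their partial sums completely. There are $O(L\Lambda)$ iterations.

*Stage 3.* At the first scale, $S(2s)=\{1\}$ knows the sum. By (6), in every round $X$ meets at least $|X|/(14L)$ blocks of Lemma 2, and each block contains a node of $S(2s)$. Take one source-to-sink path in each such block. A link lies on at most two of these paths, so the cut condition holds.

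The sinks therefore receive at least $|X|D/(28L\Lambda)$ samples. Those receiving fewer than $dL$ account for at most half of this amount, and no sink receives more than $D$. So w.h.p. at least $|X|/(56L\Lambda)$ nodes learn the sum. Each of the $O(L)$ scales takes $O(L^2\Lambda)$ iterations, and the last one informs $S(1)=V$. ■

For coordinates of $\Theta(L)$ bits, every protocol needs $\Omega(d+n)$ rounds on a path. An end node must learn $d$ coordinates through one link, and it must hear from the other end. Theorem 4 is therefore optimal up to logarithms for $d\ge n^{29/15}$. If links carry $b$ coordinates per round, grouping the coordinates replaces $d$ by $\lceil d/b\rceil$.

**Corollary 1.** *Put $T=d+n^{29/15}$. With probability at least $1-\beta$, all nodes obtain the same point $x$ with the following guarantees.*

1. *If $f$ has condition number $\kappa$, then $f(x)-f^*\le\epsilon(f(0)-f^*)$ after $\tilde O(T\sqrt\kappa\log(2/\epsilon))$ rounds, for $0<\epsilon\le1$.*
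2. *Suppose $f$ is minimized over a known closed convex set, on which it is $\lambda$-strongly convex and the local subgradients have norm at most $M$. Then $f(x)-f^*\le\epsilon$ after $\tilde O(T\lceil M^2/(\lambda\epsilon)\rceil)$ rounds.*

*Here $\tilde O$ also hides powers of the logarithm of the number of iterations.*

*Proof:* All nodes run the same centralized method and sum their gradients by Theorem 4, with $\beta$ divided by the number of iterations. After $t$ iterations, Nesterov's method has relative error at most $2(1-\kappa^{-1/2})^t$ [21]. The projected subgradient method with weighted averaging has error at most $2M^2/(\lambda(t+1))$ [22]. ■

**Corollary 2.** *Any $k$ tokens, each initially at one node, can be delivered to all nodes w.h.p. in $\tilde O(k+n^{29/15})$ rounds. The tokens are only stored, copied and forwarded.*

*Proof:* Run Stages 2 and 3 with $d=k$, using the lists of tokens in place of partial sums and their union in place of the sum. ■

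## V. Conclusion

Coordinate-wise averaging pays the product of the dimension and the network term, whatever sampling rule it uses. We showed that this product is not inherent in single-coordinate communication, even when the graph changes in every round. Proportional sampling selects the nodes that aggregate, and random samples return the result. Deferred ownership brings the delay below $n^2$ while losing only logarithmic factors in throughput.

We have not determined the optimal delay. Our exponent $29/15$ reflects the cost of the control computations, while the lower bound is linear in $n$. The protocol has large logarithmic factors, and gossip can be faster on well-connected networks. The analysis also needs a short handshake, connectivity in every round, and a graph sequence independent of the coins. Whether $\tilde O(d+n)$ rounds suffice with one coordinate per link remains open.
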